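# A Short Proof of the Size and Power Theorems for the ECDM Test of Sphericity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yata, Aoshima and Nakayama (2018) found the asymptotic size and power of a high-dimensional sphericity test based on the extended cross-data-matrix (ECDM) method, both for a fixed sample size and for two-stage sampling. We give one short proof of both results in their model, where the latent coordinates have bounded fourth moments and satisfy a moment factorization condition. The statistic is written as a martingale plus a remainder whose mean square is small enough to be summed over all likely sample sizes. Fourth moments of the martingale increments come from Bonami's inequality, which we prove in a few lines. Beyond elementary facts, we use only the martingale central limit theorem and Doob's inequality. The argument also removes the restriction to local alternatives and weakens the conditions on the pilot sample size.

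**Keywords:** Bonami's inequality; Cross-data-matrix method; HDLSS; Random sample size; Sphericity.

**Subject Classifications:** 62H15; 62H10; 62L10.

## 1. INTRODUCTION

In high-dimension, low-sample-size (HDLSS) inference, a test statistic is usually shown to be normal through a detailed expansion of its moments. A further argument is needed when the sample size is chosen from the data. In this paper we show that, for the sphericity test of Yata, Aoshima and Nakayama (2018), hereafter YAN, one rough error bound serves both purposes.

We work in the model of YAN. The observations are
$$x_j=\Gamma w_j+\mu\in\mathbb R^p,\qquad j=1,2,\dots,\tag{1.1}$$
where $\Gamma=(\gamma_1,\dots,\gamma_q)$ is a $p\times q$ matrix and the vectors $w_j=(w_{1j},\dots,w_{qj})^T$ are i.i.d. with mean zero and covariance $I_q$. The whole model may vary with $p$, and limits are taken as $p\to\infty$. Throughout, $\mathrm{Var}(w_{rj}^2)\le M$ for a constant $M$ free of $r$ and $p$. This is the sense in which YAN use their boundedness assumption on these variances. Their two moment conditions are as follows.

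**(A-i)** $E(w_{rj}^2w_{sj}^2)=1$ and $E(w_{rj}w_{sj}w_{tj}w_{uj})=0$ whenever $r\notin\{s,t,u\}$.

**(A-ii)** $E(w_{r_1j}^{k_1}\cdots w_{r_dj}^{k_d})=\prod_iE(w_{r_ij}^{k_i})$ whenever $r_1,\dots,r_d$ are distinct, $k_i\in\{1,2,3,4\}$ and $\sum_ik_i\le8$.

Condition (A-ii) contains (A-i). It requires neither independent coordinates nor marginal moments beyond the fourth.

Let $\Sigma=\Gamma\Gamma^T\ne O$ have largest eigenvalue $\lambda_1$. With $\|\cdot\|$ denoting the Euclidean or Frobenius norm, put
$$\sigma=\mathrm{tr}(\Sigma)/p,\qquad \tau=\mathrm{tr}(\Sigma^2),\qquad \Delta=\|\Sigma-\sigma I_p\|^2=\tau-\sigma^2p .$$
The hypotheses are
$$H_0:\Sigma=\sigma I_p\quad\text{vs.}\quad H_1:\Sigma\ne\sigma I_p.\tag{1.2}$$

Ledoit and Wolf (2002) studied (1.2) with the dimension proportional to the sample size, and Chen et al. (2010) treated larger dimensions by U-statistics. YAN estimated $\Delta$ by the ECDM method of Yata and Aoshima (2013). Their main results give the size and power of the resulting test for a fixed sample size (their Theorems 3.1 and 4.1) and for a two-stage sample size (their Theorem 4.2). Ishii et al. (2021) later developed ECDM tests for other covariance structures.

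The proofs in YAN draw on three earlier papers. The variance expansion and the normal limit come from Yata and Aoshima (2016). The two-stage sample size is placed within $o_P(C^{1/2})$ of its target $C$ by an argument of Aoshima and Yata (2014). The sample means are then removed at the random sample size by adapting a proof of Yata and Aoshima (2013).

We use none of these results. We keep the approximating martingale of Yata and Aoshima (2016), and simplify the rest in three ways.

1. Three elementary properties of the ECDM weights give a single bound for all the terms caused by centering. The variance of the statistic is never expanded.
2. The increments of the martingale are multilinear, so under (A-ii) their fourth moments are the same as for independent coordinates. The inequality of Bonami (1970) then bounds them without any classification of eighth-order terms.
3. At sample size $n$, the suitably normalized remainder has mean square $O(1/n)$. It is therefore negligible simultaneously at $o(n)$ neighboring sample sizes. The two-stage result thus needs only consistency of the pilot estimator, with no rate and no second approximation.

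The tools are classical. We use the orthogonality of Hoeffding (1948), the martingale treatment of degenerate U-statistics of Hall (1984), and the approach of Anscombe (1952) to random indices. Outer products are treated as random vectors, as in Xu et al. (2014) and Wang (2026). The latter also bounds the effect of centering, for a two-sample U-statistic with fixed sample sizes and eighth moments.

Section 2 gives the martingale approximation. Section 3 gives the rejection probability at a fixed or random sample size, and Section 4 applies it to two-stage sampling. The proofs are in the Appendix. The letter $c$ denotes constants that depend only on $M$.

## 2. MARTINGALE APPROXIMATION OF THE ECDM ESTIMATOR

Let $n\ge4$ and arrange $1,\dots,n$ on a circle. For $i<j$, let $V_{ij}$ consist of the $\lceil n/2\rceil$ consecutive indices ending at $\lfloor(i+j)/2\rfloor$, and let $V_{ji}$ be its complement. Then $i\in V_{ij}$ and $j\in V_{ji}$. For $i\ne j$, put
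$$y_{ij}=\Big(\frac{\nu}{\nu-1}\Big)^{1/2}\Big(x_i-\frac1\nu\sum_{k\in V_{ij}}x_k\Big),\qquad \nu=\#V_{ij}.$$
In this notation, YAN's estimators of $\tau$, $\sigma^2p$ and $\Delta$ are
$$W_n=\binom n2^{-1}\sum_{i<j}(y_{ij}^Ty_{ji})^2,\qquad U_n=\binom n2^{-1}\sum_{i<j}\frac{\|y_{ij}\|^2\|y_{ji}\|^2}{p},\qquad T_n=W_n-U_n .$$

All we need from this construction is that $y_{ij}=\sum_{k=1}^na_{ijk}(x_k-\mu)$ with
$$\sum_ka_{ijk}^2=1,\qquad a_{ijk}a_{jik}=0,\qquad |a_{ijk}-\delta_{ik}|\le 4/n,\tag{2.1}$$
where $\delta_{ik}$ is Kronecker's delta. Indeed, $a_{iji}=(1-1/\nu)^{1/2}$, the other weights on $V_{ij}$ equal $-\{\nu(\nu-1)\}^{-1/2}$, and the rest vanish. The last bound in (2.1) follows from $\nu\ge2$ and $n\le2\nu+1$.

Write $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and define
$$Y_j=\sum_{r\ne s}w_{rj}w_{sj}\gamma_r\gamma_s^T,\qquad S_n=\sum_{1\le i<j\le n}\langle Y_i,Y_j\rangle,\qquad R_n=\binom n2(T_n-\Delta)-S_n.\tag{2.2}$$
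The $Y_j$ are i.i.d. with mean zero, so $(S_n)$ is a martingale. Its $j$th increment has variance $(j-1)v$, where $v=E\langle Y_1,Y_2\rangle^2$.

**Lemma 2.1.** *Under (A-i), for every $p$ and every $n\ge4$,*
$$E(R_n^2)\le c\,(n\tau^2+n^2\lambda_1^2\tau+n^3\lambda_1^2\Delta)\qquad\text{and}\qquad E(U_n-\sigma^2p)^2\le c\,\sigma^2\tau .$$

**Lemma 2.2.** *Under (A-i), $|v-2\tau^2|\le6\lambda_1^2\tau$, and hence $v\le8\tau^2$. If (A-ii) holds, $n\to\infty$ and $\lambda_1^2/\tau\to0$, then $S_n/(n\tau)$ converges in distribution to $N(0,1)$.*

## 3. SIZE AND POWER OF THE TEST FOR (1.2)

Let $\Phi$ be the standard normal distribution function, fix $\alpha\in(0,1/2)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. With $N$ observations, the test is
$$\text{reject }H_0\iff NT_N>2z_\alpha U_N.\tag{3.1}$$
This is YAN's rule $NT_N/(2U_N)>z_\alpha$. If $U_N=0$, then $T_N=0$ as well and $H_0$ is not rejected.

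**Theorem 3.1.** *Assume (A-ii). Let $n=n(p)$ be nonrandom integers with*
$$n\to\infty\qquad\text{and}\qquad n\sigma^2=O(\tau).\tag{3.2}$$
*Let $N\ge4$ be an integer-valued random variable, which may depend on the data, with $N/n\to1$ in probability. Then the test (3.1) satisfies*
$$P(\text{reject }H_0)=\Phi\Big(\frac{n\Delta}{2\tau}-z_\alpha\Big)+o(1).\tag{3.3}$$
*When $n\Delta/\tau\to\infty$, (A-i) suffices in place of (A-ii).*

Since $\tau\ge\sigma^2p$, the second condition in (3.2) holds whenever $n=O(p)$. Taking $N=n$ gives the result for a fixed sample size.

**Corollary 3.1.** *Assume (A-ii), $n\to\infty$ and $n=O(p)$. Then the test (3.1) with $N=n$ has*
$$\mathrm{Size}=\alpha+o(1)\qquad\text{and}\qquad \mathrm{Power}=\Phi\Big(\frac{n\Delta}{2\,\mathrm{tr}(\Sigma^2)}-z_\alpha\Big)+o(1).$$

**Remark 3.1.** Theorem 3.1 of YAN is the case of this corollary in which $n/p\to0$ and $n\Delta/\tau=O(1)$. Their Corollary 3.1, on consistency of the test, follows from the last sentence of our Theorem 3.1.

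## 4. TWO-STAGE SAMPLING WITH PRESCRIBED SIZE AND POWER

Fix $\beta\in(0,1/2)$, and suppose that power $1-\beta$ is required whenever $\Delta\ge\Delta_L$. As in YAN, assume that
$$0<\liminf\sigma\le\limsup\sigma<\infty,\qquad \Delta_L\to\infty,\qquad \Delta_L=o(p).\tag{4.1}$$
The goal is
$$\mathrm{Size}=\alpha+o(1),\qquad\text{and}\qquad\mathrm{Power}\ge1-\beta+o(1)\ \text{ when }\Delta\ge\Delta_L.\tag{4.2}$$

Put $C=2(z_\alpha+z_\beta)\tau/\Delta_L$. If $n\ge C$ and $\Delta\ge\Delta_L$, then $n\Delta/(2\tau)-z_\alpha\ge z_\beta$. So (4.2) holds in the setting of Corollary 3.1 whenever $n\ge C$, which gives Theorem 4.1 of YAN.

As $\tau$ is unknown, their two-stage scheme first takes $m\ge4$ observations. It then continues to the total sample size
$$N=\max\Big\{m,\ \Big\lceil\frac{2(z_\alpha+z_\beta)W_m}{\Delta_L}\Big\rceil\Big\}.\tag{4.3}$$

**Theorem 4.1.** *Assume (A-ii) and (4.1). If $m\to\infty$ and $m\le C$, then the test (3.1) with $N$ given by (4.3) satisfies (4.2).*

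**Remark 4.1.** This contains Theorem 4.2 of YAN. That theorem also assumes $C\Delta/\tau=O(1)$, which implies $\mathrm{tr}(\Sigma^4)/\tau^2\le\lambda_1^2/\tau\to0$ by (A.7) below. In that case their pilot conditions read
$$m\le C,\qquad C/m^2\to0,\qquad C\,\mathrm{tr}(\Sigma^4)/(m\tau^2)\to0 .$$
Since $C\to\infty$ under (4.1), these force $m\to\infty$.

## A. APPENDIX

The statistics do not depend on $\mu$, so we set $\mu=0$. Let $G=(g_{rs})=\Gamma^T\Gamma$. Then $\|G\|^2=\tau$ and $\mathrm{tr}(G^4)=\mathrm{tr}(\Sigma^4)\le\lambda_1^2\tau$. We first record two facts about second moments.

*Orthogonality.* Call a square-integrable function of $(w_k)_{k\in I}$ *degenerate on $I$* if integrating out any one of these vectors gives zero. Variables degenerate on different sets are orthogonal: integrate over an index that lies in only one of the sets. So if each $Z_t$ is degenerate on a set $I_t$, and no set occurs more than $4^4$ times, then
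$$E\Big(\sum_tZ_t\Big)^2\le c\sum_tE(Z_t^2).\tag{A.1}$$

*A covariance bound.* Assume (A-i) and put $X_{kl}=x_kx_l^T-\delta_{kl}\Sigma$. If $X$ is any of the matrices $X_{kl}$ or $Y_k$, then for every nonrandom $p\times p$ matrix $A$,
$$E\langle X,A\rangle^2\le c\,\|\Gamma^TA\Gamma\|^2\le c\,\lambda_1^2\|A\|^2.\tag{A.2}$$
To see this, write $\langle X_{kl},A\rangle=\sum_{r,s}(\Gamma^TA\Gamma)_{rs}(w_{rk}w_{sl}-\delta_{kl}\delta_{rs})$. The random factors are centered and have bounded variances. They are uncorrelated, except that those indexed by $(r,s)$ and $(s,r)$ coincide when $k=l$. For $Y_k$, take $k=l$ and omit the terms with $r=s$.

**Proof of Lemma 2.1.** Let $[A,B]=\langle A,B\rangle-\mathrm{tr}(A)\mathrm{tr}(B)/p$. Taking $A=I_p$ in (A.2) gives $E(\mathrm{tr}X_{kl})^2\le c\tau$. If $\{k,l\}$ and $\{k',l'\}$ are disjoint, we condition on $X_{k'l'}$ and apply (A.2) twice:
$$E\langle X_{kl},X_{k'l'}\rangle^2\le c\sum_{r,s}E\langle X_{k'l'},\gamma_r\gamma_s^T\rangle^2\le c\sum_{r,s}\|\Gamma^T\gamma_r\|^2\|\Gamma^T\gamma_s\|^2=c\tau^2 .$$
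Hence
$$E[X_{kl},X_{k'l'}]^2\le c\tau^2\qquad\text{when }\{k,l\}\cap\{k',l'\}=\emptyset.\tag{A.3}$$
By (2.1), $y_{ij}$ and $y_{ji}$ are independent, and
$$y_{ij}y_{ij}^T=\Sigma+\sum_{k,l}a_{ijk}a_{ijl}X_{kl}.\tag{A.4}$$

Consider $U_n$ first. Taking traces in (A.4) and using (A.1), we see that $\|y_{ij}\|^2$ has mean $\sigma p$ and variance at most $c\tau$. Thus $\|y_{ij}\|^2\|y_{ji}\|^2/p$ has mean $\sigma^2p$ and variance at most $c(\sigma^2\tau+\tau^2/p^2)$. This is at most $c\sigma^2\tau$, because $\tau\le(\sigma p)^2$. By convexity, the average $U_n$ obeys the same bound.

Next, $\binom n2T_n=\sum_{i<j}[y_{ij}y_{ij}^T,y_{ji}y_{ji}^T]$. Substituting (A.4), and using $[\Sigma,\Sigma]=\Delta$ and $[A,\Sigma]=\langle A,\Sigma-\sigma I_p\rangle$, we obtain
$$R_n=\sum_{k,l}b_{kl}\langle X_{kl},\Sigma-\sigma I_p\rangle+\sum_{k,l,k',l'}e_{klk'l'}[X_{kl},X_{k'l'}]+\sum_{i<j}\big([X_{ii},X_{jj}]-\langle Y_i,Y_j\rangle\big),\tag{A.5}$$
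where
$$b_{kl}=\sum_{i\ne j}a_{ijk}a_{ijl},\qquad e_{klk'l'}=\sum_{i<j}\big(a_{ijk}a_{ijl}a_{jik'}a_{jil'}-\delta_{ik}\delta_{il}\delta_{jk'}\delta_{jl'}\big).$$
By (2.1), $e_{klk'l'}=0$ unless $\{k,l\}$ and $\{k',l'\}$ are disjoint. Every term of (A.5) is therefore degenerate on the set of its indices, and (A.1) applies to each of the three sums.

To bound the coefficients, write each weight as a Kronecker delta plus an error of modulus at most $4/n$. Expand, take absolute values, and extend the sums to all $i,j\le n$. Since $\sum_i(\delta_{ik}+4/n)(\delta_{il}+4/n)=\delta_{kl}+24/n$, this gives
$$|b_{kl}|\le n\Big(\delta_{kl}+\frac{24}n\Big),\qquad |e_{klk'l'}|\le\Big(\delta_{kl}+\frac{24}n\Big)\Big(\delta_{k'l'}+\frac{24}n\Big)-\delta_{kl}\delta_{k'l'} .$$
So $\sum b_{kl}^2\le cn^3$ and $\sum e_{klk'l'}^2\le cn$. By (A.2) and (A.3), the first two sums in (A.5) have mean squares at most $cn^3\lambda_1^2\Delta$ and $cn\tau^2$.

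For the third sum, put $D_i=X_{ii}-Y_i=\sum_r(w_{ri}^2-1)\gamma_r\gamma_r^T$. By (A-i), $E\|D_i\|^2\le M\sum_rg_{rr}^2\le M\tau$. The $(i,j)$ term equals
$$\langle D_i,X_{jj}\rangle+\langle Y_i,D_j\rangle-\mathrm{tr}(X_{ii})\mathrm{tr}(X_{jj})/p .$$
By independence and (A.2), its mean square is at most $c(\lambda_1^2\tau+\tau^2/p^2)$. This is at most $c\lambda_1^2\tau$, because $\tau\le p\lambda_1^2$. So the third sum contributes at most $cn^2\lambda_1^2\tau$. ∎

The next lemma is Bonami's inequality, transferred to (A-ii). The induction is the standard one; see O'Donnell (2014, Section 9.1).

**Lemma A.1.** *Assume (A-ii). Let $f$ be a multilinear polynomial in the variables $w_{rj}$, of total degree at most four and of degree at most two in each vector $w_j$. Then $E(f^4)\le c\{E(f^2)\}^2$.*

*Proof.* Each monomial of $f^2$ or $f^4$ has all exponents at most four, and has degree at most eight in each $w_j$. Its expectation factorizes completely by (A-ii). We may therefore replace the $w_{rj}$ by independent variables with the same marginal laws.

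Put $\kappa=M+1$ and $\rho=4\kappa^{1/2}$, and let $\|\cdot\|_k$ be the $L^k$ norm. We show, by induction on the number of variables, that $\|f\|_4^2\le\rho^d\|f\|_2^2$ for every multilinear $f$ of degree at most $d$. This is clear for constants.

Otherwise write $f=f_0+\xi f_1$, where $\xi$ is one of the variables, $f_0$ and $f_1$ do not involve $\xi$, and $f_1$ has degree at most $d-1$. We have $E\xi^4\le\kappa$ and $|E\xi^3|\le\kappa^{1/2}$. Using $4\kappa^{1/2}|f_0f_1^3|\le2f_0^2f_1^2+2\kappa f_1^4$ and then the Cauchy–Schwarz inequality,
$$E f^4\le Ef_0^4+8E(f_0^2f_1^2)+3\kappa Ef_1^4\le\big(\|f_0\|_4^2+\rho\|f_1\|_4^2\big)^2 .$$
The induction hypothesis now gives $\|f\|_4^2\le\rho^d(\|f_0\|_2^2+\|f_1\|_2^2)=\rho^d\|f\|_2^2$. ∎

**Proof of Lemma 2.2.** We have
$$\langle Y_1,Y_2\rangle=2\sum_{r<s,\ t<u}(g_{rt}g_{su}+g_{ru}g_{st})\,w_{r1}w_{s1}w_{t2}w_{u2}.$$
These monomials are orthonormal under (A-i), so $v=\sum_{r\ne s,\,t\ne u}(g_{rt}g_{su}+g_{ru}g_{st})^2$. The unrestricted sum is $2\tau^2+2\,\mathrm{tr}(G^4)$. The terms with $r=s$ add up to $4\sum_r\{(G^2)_{rr}\}^2\le4\,\mathrm{tr}(G^4)$, and so do those with $t=u$. Hence $|v-2\tau^2|\le6\,\mathrm{tr}(G^4)\le6\lambda_1^2\tau$.

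For the normal limit we use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). For each $p$, let $\eta_1,\dots,\eta_n$ be martingale differences with conditional variances $Q_1,\dots,Q_n$, and let $s>0$ be nonrandom. If
$$s^{-4}\sum_jE(\eta_j^4)\to0\qquad\text{and}\qquad s^{-2}\sum_jQ_j\to1\ \text{ in probability},\tag{A.6}$$
then $s^{-1}\sum_j\eta_j$ converges in distribution to $N(0,1)$.

Take $\eta_j=\sum_{i<j}\langle Y_i,Y_j\rangle$ and $s=n\tau$, with the filtration generated by $w_1,w_2,\dots$. Lemma A.1 gives $E(\eta_j^4)\le cj^2\tau^4$, so the first expression in (A.6) is $O(1/n)$.

Let $K$ be the covariance operator of $Y_1$, defined by $KA=E\{\langle Y_1,A\rangle Y_1\}$. Then $\mathrm{tr}(K^2)=v$, the eigenvalues of $K$ lie in $[0,c\lambda_1^2]$ by (A.2), and
$$Q_j-E(Q_j)=\sum_{i<j}\big(\langle Y_i,KY_i\rangle-v\big)+2\sum_{i<i'<j}\langle Y_i,KY_{i'}\rangle .$$
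The terms on the right are degenerate on $\{i\}$ and $\{i,i'\}$, respectively. By Jensen's inequality and the eigenvalue bound,
$$E\langle Y_1,KY_1\rangle^2=E(Q_2^2)\le E(\eta_2^4)\le c\tau^4,\qquad E\langle Y_1,KY_2\rangle^2=\mathrm{tr}(K^4)\le c\lambda_1^4\tau^2 .$$
So (A.1) gives $\mathrm{Var}(Q_j)\le c(n\tau^4+n^2\lambda_1^4\tau^2)$ for $j\le n$. By the triangle inequality in $L^2$,
$$\mathrm{Var}\Big(s^{-2}\sum_jQ_j\Big)\le c\Big(\frac1n+\frac{\lambda_1^4}{\tau^2}\Big)\to0 .$$
The mean of $s^{-2}\sum_jQ_j$ is $\binom n2v/(n\tau)^2$, which tends to one. Thus (A.6) holds. ∎

**Proof of Theorem 3.1.** Put $\theta=n\Delta/(2\tau)$. Since $(\lambda_1-\sigma)^2\le\Delta$, condition (3.2) gives
$$\lambda_1^2\le2\sigma^2+2\Delta=O\{(1+\theta)\tau/n\}.\tag{A.7}$$
Choose positive integers $h=o(n)$ with $P(|N-n|>h)\to0$, and let $J=\{n-h,\dots,n+h\}$. For large $p$ we have $J\subset[4,2n]$. Summing the bounds of Lemma 2.1 over $J$, and using (A.7) and (3.2), we get
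$$E\max_{k\in J}R_k^2=O\{hn\tau^2(1+\theta)^2\},\qquad E\max_{k\in J}(U_k-\sigma^2p)^2=O(h\tau^2/n).$$
Doob's $L^2$ inequality and $v\le8\tau^2$ give
$$E\max_{k\in J}(S_k-S_{n-h})^2\le4E(S_{n+h}-S_{n-h})^2=O(hn\tau^2).$$
As $h/n\to0$ and $P(N\in J)\to1$, it follows that
$$\frac{R_N}{n\tau}=o_P(1+\theta),\qquad \frac{U_N-\sigma^2p}{\tau}=o_P(1),\qquad \frac{S_N-S_n}{n\tau}=o_P(1).$$
Also $\sigma^2p/\tau=1-2\theta/n$, and $S_n/(n\tau)=O_P(1)$ because $E(S_n^2)=\binom n2v$. Therefore, by (2.2),
$$\frac{NT_N-2z_\alpha U_N}{2\tau}=\frac Nn\theta+\frac{S_N+R_N}{(N-1)\tau}-z_\alpha\frac{U_N}\tau=\theta-z_\alpha+\frac{S_n}{n\tau}+o_P(1+\theta).\tag{A.8}$$
The test rejects exactly when (A.8) is positive. So far only (A-i) has been used.

It suffices to prove (3.3) along subsequences on which $\theta$ converges in $[0,\infty]$. If the limit is infinite, (A.8) shows that both sides of (3.3) tend to one. If it is finite, then $\lambda_1^2/\tau\to0$ by (A.7), and (3.3) follows from (A.8) and Lemma 2.2. ∎

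**Proof of Theorem 4.1.** Let $n=\lceil C\rceil$. By (4.1) and $\tau\ge\sigma^2p$, we have $C\to\infty$ and $C\sigma^2/\tau=O(1/\Delta_L)$. So (3.2) holds.

By (2.2),
$$W_m-\tau=\binom m2^{-1}(S_m+R_m)+(U_m-\sigma^2p).$$
Each of $\lambda_1^2$, $\Delta$ and $\sigma^2p$ is at most $\tau$. Lemma 2.1 and the bound $v\le8\tau^2$ therefore give
$$E(W_m/\tau-1)^2\le c\,(1/m+1/p)\to0 .$$
Since $N=\max\{m,\lceil CW_m/\tau\rceil\}$ and $m\le C$, we get $N/n\to1$ in probability, and Theorem 3.1 applies.

Under $H_0$, the right side of (3.3) is $\alpha+o(1)$. When $\Delta\ge\Delta_L$, it is at least $\Phi(z_\beta)+o(1)=1-\beta+o(1)$. ∎

## REFERENCES

Anscombe, F. J. (1952). Large-sample theory of sequential estimation, *Proceedings of the Cambridge Philosophical Society* 48: 600–607.

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data, *Annals of the Institute of Statistical Mathematics* 66: 983–1010.

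Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Annales de l'Institut Fourier* 20: 335–402.

Chen, S. X., Zhang, L.-X., and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices, *Journal of the American Statistical Association* 105: 810–819.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *Journal of Multivariate Analysis* 14: 1–16.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, New York: Academic Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Annals of Mathematical Statistics* 19: 293–325.

Ishii, A., Yata, K., and Aoshima, M. (2021). Hypothesis tests for high-dimensional covariance structures, *Annals of the Institute of Statistical Mathematics* 73: 599–622.

Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size, *Annals of Statistics* 30: 1081–1102.

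O'Donnell, R. (2014). *Analysis of Boolean Functions*, Cambridge: Cambridge University Press.

Wang, P. (2026). An F-type normal-reference calibration for high-dimensional covariance testing, arXiv:2610.30497.

Xu, M., Zhang, D., and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data, arXiv:1405.7244.

Yata, K. and Aoshima, M. (2013). Correlation tests for high-dimensional data using extended cross-data-matrix methodology, *Journal of Multivariate Analysis* 117: 313–331.

Yata, K. and Aoshima, M. (2016). High-dimensional inference on covariance structures via the extended cross-data-matrix methodology, *Journal of Multivariate Analysis* 151: 151–166.

Yata, K., Aoshima, M., and Nakayama, Y. (2018). A test of sphericity for high-dimensional data and its application for detection of divergently spiked noise, *Sequential Analysis* 37: 397–411.
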